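# Optimal On-Policy Guarantees for Bounded Ratio Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded Policy Optimization (BPO) fits a policy to the analytic solution of a bounded ratio problem, using data from the old policy. Its known performance guarantee involves the largest fitting error over all states, which those data do not control. We determine, up to absolute constants, the best guarantee that the on-policy losses provide without a coverage assumption. For discount $\gamma$ and ratio bound $\epsilon$, the answer is governed by the root $q>1$ of $\gamma[(1+\epsilon)^q+(1-\epsilon)^q]=2$. A total variation loss $J$ costs at most order $J^{1-1/q}/(1-\gamma)$ in return, and this rate is attained. The regularization weight $\lambda$ makes a linear guarantee possible, with an optimal constant of order $\lambda^{-1/(q-1)}$ as $\lambda\to0$. The loss needed to certify improvement is exponentially small in $\epsilon^2/(1-\gamma)$. A different loss cannot remove the obstruction: with a realizable class, exact critics and small $\lambda$, BPO with its total variation term is minimax optimal among all learners that respect the ratio bounds.

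## 1 Introduction

Trust region methods [4, 11, 12] improve a policy $\pi_0$ using data collected by $\pi_0$. Ao et al. [2] recently introduced Bounded Ratio Reinforcement Learning (BRRL), whose trust region confines every ratio $\pi(a|s)/\pi_0(a|s)$ to $[1-\epsilon,1+\epsilon]$. The regularized surrogate problem has an explicit solution $\pi^*$, which gains $\epsilon B\ge0$ in return. Their algorithm, BPO, minimizes an on-policy divergence from $\pi^*$.

How much of this gain survives an imperfect fit? Corollary 4.5 of [2] answers in terms of two on-policy losses and two worst-state errors. Its authors observe that the worst-state errors usually cannot be computed, and they suggest coverage assumptions to control them. This leaves open what the minimized losses guarantee by themselves.

Other improvement bounds do not settle the question. Those in [1, 5, 8, 11] penalize the distance from $\pi_0$, so their penalties need not vanish when the fit to $\pi^*$ is perfect. The closest results concern off-policy evaluation. Hu and Wager [3] obtain minimax exponents that depend on mixing and on a one-sided bound for action ratios. Mehrabi and Wager [7] show that such assumptions give state ratios a polynomial tail, and they truncate these ratios. Liu [6] studies how well a reference policy covers the KL-regularized optimum.

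We borrow the idea of truncating a likelihood ratio from this line of work. Our lower bounds use classical exponential tilting [13], as well as the compounding-error and unseen-state arguments of imitation learning [9, 10]. To our knowledge, the following results are new.

- We prove a coverage-free guarantee for BPO and construct MDPs that match it up to an absolute factor, jointly in the loss, the gain, $\epsilon$, $\gamma$ and small $\lambda$.
- We find the loss threshold for monotonic improvement and the best constant in a linear guarantee.
- We show that the advantage-weighted loss, the only policy loss in the main experiments of [2], certifies nothing by itself. We find its optimal guarantee when the fitted policy obeys the ratio bounds.
- We determine the minimax rate for realizing the BRRL gain from finitely many episodes, and show that BPO attains it.

## 2 Notation

**Markov decision process (MDP):** States and actions are finite, rewards $r(s,a)$ lie in $[0,1]$, and policies are stationary. Throughout,
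$$\gamma\in[\tfrac12,1),\qquad H:=\frac1{1-\gamma},\qquad \epsilon\in(0,\tfrac12],\qquad \lambda>0 .$$
We write $\eta(\pi)$, $V_\pi$, $Q_\pi$ and $A_\pi$ for the return, value, action value and advantage. The visitation measure $d_\pi(s)=\sum_t\gamma^t\mathbb P_\pi(s_t=s)$ has mass $H$. An *instance* is an MDP together with a policy $\pi_0$ of full support. A policy is *ratio-bounded* if $|\pi(a|s)/\pi_0(a|s)-1|\le\epsilon$ everywhere. The letters $c,C$ denote positive absolute constants.

**The BRRL solution:** Let $\tilde A(s,a)=Q_{\pi_0}(s,a)-\mu(s)$, where $\mu(s)$ solves $\mathbb E_{a\sim\pi_0}\tanh(\tilde A/2\lambda)=0$. The solution and its gain are [2, Theorems 4.1 and 4.2]
$$\pi^*=\Big(1+\epsilon\tanh\frac{\tilde A}{2\lambda}\Big)\pi_0,\qquad \eta(\pi^*)=\eta(\pi_0)+\epsilon B, \tag{1}$$
where $B=\sum_sd_{\pi^*}(s)B_1(s)$ and $B_1(s)=\mathbb E_{a\sim\pi_0}[\tilde A\tanh(\tilde A/2\lambda)]\ge0$.

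**Losses:** For a fitted policy $\pi$, set
$$D^{TV}(s)=\sum_a|\pi(a|s)-\pi^*(a|s)|,\qquad D^{ATV}(s)=\sum_a|\pi(a|s)-\pi^*(a|s)|\,|A_{\pi_0}(s,a)| .$$
Their sums against $d_{\pi_0}$ are $J^{TV}$ and $J^{ATV}$. BPO minimizes $J^{ATV}+\alpha_1J^{TV}$ for a weight $\alpha_1\ge0$. The guarantee in [2, Corollary 4.5] also involves $\max_sD^{TV}(s)$ and $\max_sD^{ATV}(s)$.

## 3 Overview of Contributions

**The exponent:** Let $m_x(p)=\frac12[(1+x)^p+(1-x)^p]$. Define $q>1$ and $k$ by
$$\gamma\,m_\epsilon(q)=1,\qquad k:=q-1. \tag{2}$$
Lemma A.1 shows that
$$1\le\gamma H\epsilon^2qk\le\tfrac52,\qquad\text{and hence}\qquad 1/k\ge\epsilon^2H/5. \tag{3}$$
Our rates have exponent $k/q=1-1/q$. It stays bounded away from zero exactly when $\epsilon=O(H^{-1/2})$. An argument using only the upper ratio bound would replace $k$ by $\log(1/\gamma)/\log(1+\epsilon)$ and would require $\epsilon=O(1/H)$.

**How a small loss does damage:** Small advantages can make $\pi^*$ tilt every action slightly. Over many steps, the tilts make some state $M$ times more likely under $\pi^*$ than under $\pi_0$. That state can have discounted probability of order $M^{-k}$ under $\pi^*$, against $M^{-q}$ under $\pi_0$. A mistake there affects the return much more than the loss.

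**How regularization helps:** When $\lambda>0$, a tilt of order $\epsilon$ requires an advantage of order at least $\lambda$. The policy $\pi^*$ therefore earns reward whenever it moves away from the data, so its gain limits the distribution shift. We capture this through
$$b:=\min\Big\{1,\frac{B}{2\lambda H}\Big\},\qquad \Psi(J,b):=\min\Big\{1,\ \inf_{M>1}\Big(MJ+\frac{b}{M^k-1}\Big)\Big\}. \tag{4}$$
Our main result is that the worst-case improvement is $\epsilon B-\Theta\big(H\Psi(J^{TV},b)\big)$.

## 4 Method

### 4.1 Performance Guarantee without Coverage

**Theorem 4.1 (On-policy guarantee).** *For every instance and every policy $\pi$,*
$$\eta(\pi)\ \ge\ \eta(\pi_0)+\epsilon B-H\min\Big\{7\,\Psi(J^{TV},b),\ \tfrac32\,(J^{TV})^{k/q}\Big\}.$$

The proof is in Appendix A.2. The fitted policy need not be ratio-bounded, and the bound does not depend on the number of states or actions.

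For the converse, put $\Lambda:=\exp(e^{1/(4\lambda)})$.

**Theorem 4.2 (Matching lower bound).** *Fix $\gamma$, $\epsilon$ and $\lambda\le1/25$. Let $J,J'>0$ and $B\in(0,H/3]$, and suppose that $\Psi(J,b)\ge4/\Lambda$. There are an instance with gain exactly $\epsilon B$ and a policy $\pi$ such that $J^{TV}\le J$, $J^{ATV}\le J'$ and*
$$\eta(\pi)\ \le\ \eta(\pi_0)+\epsilon B-cH\,\Psi(J,b).$$
*The MDP has deterministic transitions and at most two actions per state.*

The proof is in Appendices A.3 and A.4. The condition involving $\Lambda$ arises because bounded rewards keep the hyperbolic tangent slightly below one. At the value $\lambda=10^{-3}$ used in [2], it excludes only $\Psi<4\exp(-e^{250})$.

For $J\le1$ we have $\Psi(J,1)\ge J^{k/q}$, because $\max\{MJ,M^{-k}\}\ge J^{k/q}$. Thus the exponent $k/q$ is optimal. Since $J'$ is arbitrary, knowing $J^{ATV}$ as well improves Theorem 4.1 by at most a constant factor.

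### 4.2 Revisiting Monotonic Improvement

The two theorems tell us how well BPO must fit its target to be sure of improving.

**Corollary 4.3 (Loss threshold).** *Let $g=\epsilon B/H>0$ and $u=\max\{g,2\epsilon\lambda\}$.*

*(a) If $J^{TV}\le\frac{g}{28}(1+28/u)^{-1/k}$, then $\eta(\pi)\ge\eta(\pi_0)+\epsilon B/2$.*

*(b) Suppose $\lambda\le1/25$, $B\le H/3$, $g\ge1/\Lambda$ and $u\le1/C$. There are instances with gain $\epsilon B$ and policies with $J^{TV}\le Cg\,(Cu)^{1/k}$, arbitrarily small $J^{ATV}$, and $\eta(\pi)\le\eta(\pi_0)-\epsilon B$.*

By (3), once $u\le1/(2C)$, the threshold is at most $Cg\,2^{-\epsilon^2H/5}$.

**Corollary 4.4 (Optimal linear guarantee).** *For every instance and every policy,*
$$\eta(\pi)\ \ge\ \eta(\pi_0)+\frac{\epsilon B}{2}-7H\Big(1+\frac{7}{\epsilon\lambda}\Big)^{1/k}J^{TV}.$$
*Conversely, let $\lambda\le1/25$ and $1/\Lambda\le2\epsilon\lambda\le1/C$. If $K,K'\ge0$ satisfy $\eta(\pi)\ge\eta(\pi_0)-KJ^{TV}-K'J^{ATV}$ for all instances and policies, then*
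$$K\ \ge\ \frac HC\Big(\frac1{2C\epsilon\lambda}\Big)^{1/k}.$$

Both corollaries are proved in Appendix A.5. For fixed $\gamma$ and $\epsilon$, the best $K$ has order exactly $\lambda^{-1/k}$ as $\lambda\to0$. The regularizer was introduced in [2] to obtain a closed form. It is also what makes a linear on-policy guarantee possible.

### 4.3 Extension to the Advantage-Weighted Loss

The main experiments of [2] use $\alpha_1=0$. The two-step trap in Appendix A.4 loses at least $H/4$ relative to $\pi_0$ with arbitrarily small $J^{ATV}$. A guarantee returns if the ratio bounds are enforced on the fitted policy. Put
$$\Delta:=H\min\{1,\epsilon\sqrt H\}.$$

**Theorem 4.5 (Optimal guarantee for the advantage-weighted loss).** *Fix $\gamma,\epsilon,\lambda$ and $0<J\le\Delta$. Over all instances and all ratio-bounded $\pi$ with $J^{ATV}\le J$,*
$$c\,\Delta\,(J/\Delta)^{k/q}\ \le\ \sup\,[\eta(\pi_0)-\eta(\pi)]\ \le\ 2\Delta\,(J/\Delta)^{k/q}.$$

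The proof is in Appendix A.6. Here no value of $\lambda$ gives a linear bound, because the fitted policy can tilt actions of zero advantage without incurring any loss.

### 4.4 Learning from Finitely Many Episodes

We finally ask whether another algorithm could avoid the exponent. A learner is given $\pi_0$, the transitions, the initial distribution, and a class $\Pi$ of at most $2^v$ ratio-bounded policies that contains $\pi^*$. It observes $n$ independent episodes of $\pi_0$, each stopped with probability $1-\gamma$ after every step. At each visited state it sees $r(s,\cdot)$ and $Q_{\pi_0}(s,\cdot)$ exactly. It may output any ratio-bounded policy, inside or outside $\Pi$.

In this model, *empirical BPO* minimizes over $\Pi$ the sum, over observed pairs $(s,a)$, of
$$\frac{|\pi(a|s)-\pi^*(a|s)|}{\pi_0(a|s)}\,\big(|A_{\pi_0}(s,a)|+\alpha_1\big).$$

**Theorem 4.6 (Minimax rate).** *Let $1\le v\le n$ be integers and $R=(v/n)^{k/q}$.*

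*(a) For every $\alpha_1>0$, empirical BPO satisfies $\mathbb E[\eta(\pi^*)-\eta(\hat\pi)]\le20\,\Delta R$.*

*(b) If $\lambda\log(2/R)\le c$, then for every learner there are an instance and a class with $\mathbb E[\eta(\pi^*)-\eta(\hat\pi)]\ge c\,\Delta R$.*

The proof is in Appendix A.7. In particular, suppose that $\epsilon^2H\ge1$ and that $\lambda$ is below an absolute constant. Then every learner needs more than $v\,2^{\epsilon^2H/5}$ episodes to come within a small constant multiple of $H$ of a single BRRL update.

## 5 Numerical Example

Solving (2) at settings used in [2] gives the following exponents.

| Environment | $\gamma$ | $\epsilon$ | $k/q$ |
|---|---|---|---|
| Humanoid | 0.99 | 0.2 | 0.27 |
| Ant | 0.99 | 0.3 | 0.16 |
| Hopper | 0.999 | 0.25 | 0.03 |
| Swimmer | 0.9999 | 0.1 | 0.02 |

Our absolute constants are not optimized, but the construction can be evaluated directly. For $\gamma=0.99$, $\epsilon=0.3$ and $\lambda=10^{-3}$, Appendix A.8 gives a policy $\pi$ with both losses below $10^{-14}$ and $\eta(\pi)<\eta(\pi_0)-0.018$. Exact minimization of the BPO loss over $\{\pi_0,\pi\}$ selects $\pi$ for every $\alpha_1\ge0$. These are worst-case statements about the hyperparameters, and they do not describe the benchmark environments themselves.

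## 6 Conclusion

The worst-state terms in the BPO guarantee can be removed without assuming coverage, and Theorems 4.1 and 4.2 give the cost of doing so up to an absolute factor. One exponent governs the total variation loss, the advantage-weighted loss under ratio constraints, and the minimax sample complexity. It deteriorates once $\epsilon$ exceeds the scale $\sqrt{1-\gamma}$. Our analysis assumes exact critics, and the optimal rate with an estimated soft median remains open.

## A Appendix

### A.1 Preliminary Lemmas

Stopping times refer to the filtration $\mathcal F_t$ generated by $(s_0,a_0,\dots,s_t)$. A term containing $\gamma^\tau$ is zero when $\tau=\infty$.

**Lemma A.1.** *We have $(1+\epsilon)^q\le4$, and for $0\le x\le y\le\epsilon$,*
$$\tfrac25\,qk\,(y^2-x^2)\le m_y(q)-m_x(q)\le qk\,(y^2-x^2).$$
*In particular, (3) holds.*

*Proof.* First, $(1+\epsilon)^q\le2m_\epsilon(q)=2/\gamma\le4$.

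Next, $\partial_x^2m_x(q)=qk\,m_x(q-2)$, and $\partial_xm_x(q)$ vanishes at $x=0$. The function $p\mapsto m_x(p)$ is convex and equals $1$ at $p=0$ and $p=1$. Since $-1<q-2<q$,
$$m_x(q-2)\le\max\{m_x(-1),m_x(q)\}\le2.$$
Also $m_x(p)\ge1$ for $p\notin(0,1)$, while $m_x(p)\ge(1-x^2)^{p/2}\ge4/5$ for $p\in(0,1)$. Integrating twice proves the stated inequalities. Taking $x=0$ and $y=\epsilon$ gives (3), because $m_\epsilon(q)-1=1/(\gamma H)$. ∎

**Lemma A.2.** *Let $\pi$ be ratio-bounded. Put $L_t=\prod_{j<t}\pi(a_j|s_j)/\pi_0(a_j|s_j)$ and $\tau_M=\inf\{t:L_t\ge M\}$. For every stopping time $\tau$ and all $1\le M'\le M$,*
$$\mathbb E_{\pi_0}[\gamma^\tau L_\tau^q]\le1,\qquad \mathbb E_\pi\gamma^\tau\le(\mathbb E_{\pi_0}\gamma^\tau)^{k/q}, \tag{5}$$
$$\mathbb E_\pi\gamma^{\tau_M}\le M^{-k},\qquad \mathbb E_\pi\gamma^{\tau_M}\le\Big(\frac{3M'}{2M}\Big)^k\,\mathbb E_\pi\gamma^{\tau_{M'}}. \tag{6}$$
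*Moreover, $|V_\pi-V_{\pi_0}|\le\Delta$ at every state.*

*Proof.* At each state, the ratio $\rho=\pi/\pi_0$ has mean one under $\pi_0$ and lies in $[1-\epsilon,1+\epsilon]$. By convexity, $\mathbb E_{a\sim\pi_0}\rho^q\le m_\epsilon(q)=1/\gamma$. Hence $\gamma^tL_t^q$ is a nonnegative supermartingale under $\pi_0$, and $\gamma^tL_t^k$ is one under $\pi$.

Optional stopping for the first process, followed by Hölder's inequality applied to $\mathbb E_\pi\gamma^\tau=\mathbb E_{\pi_0}[\gamma^\tau L_\tau]$, gives (5). Optional stopping for the second gives (6), since $L_{\tau_{M'}}\le\frac32M'$.

The KL divergence at each state is at most $\mathbb E_{a\sim\pi_0}(\rho-1)^2\le\epsilon^2$. By the chain rule and Pinsker's inequality, the expected rewards at time $t$ differ by at most $\epsilon\sqrt{t+1}$. Jensen's inequality gives $\sum_t\gamma^t\epsilon\sqrt{t+1}\le\epsilon H^{3/2}$. The bound $H$ is trivial. ∎

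We also use a stopped form of the performance difference identity [4]. For any two policies, let $f(s)=\sum_a(\pi'(a|s)-\pi(a|s))Q_\pi(s,a)$. With $P_{\pi'}$ the transition matrix of $\pi'$, the Bellman equations give $V_{\pi'}-V_\pi=f+\gamma P_{\pi'}(V_{\pi'}-V_\pi)$. Iterating up to a stopping time yields
$$\eta(\pi')-\eta(\pi)=\mathbb E_{\pi'}\Big[\sum_{t<\tau}\gamma^tf(s_t)+\gamma^\tau(V_{\pi'}-V_\pi)(s_\tau)\Big]. \tag{7}$$

### A.2 Proof of Theorem 4.1

Let $L_t$ and $\tau_M$ refer to $\pi^*$. Apply (7) with $\pi'=\pi^*$ and $\tau=\tau_M$. Since $Q_\pi\in[0,H]$, we have $|f|\le\frac H2D^{TV}$. On $\{t<\tau_M\}$, changing measure to $\pi_0$ costs a factor $L_t<M$. Thus
$$\eta(\pi^*)-\eta(\pi)\le\tfrac H2MJ^{TV}+H\,\mathbb E_{\pi^*}\gamma^{\tau_M}. \tag{8}$$
For $0<J^{TV}\le1$, take $M=(J^{TV})^{-1/q}$ and use (6) to get the bound $\frac32H(J^{TV})^{k/q}$. For $J^{TV}=0$, let $M\to\infty$. For $J^{TV}>1$, the bound is trivial.

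To bring in $b$, let $\chi(s)=\mathbb E_{a\sim\pi_0}(\pi^*/\pi_0-1)^2$. Since $\tanh^2z\le\min\{1,z\tanh z\}$, we have $\chi(s)\le\epsilon^2\min\{1,B_1(s)/2\lambda\}$. By (3),
$$\gamma\sum_sd_{\pi^*}(s)\chi(s)\le\gamma\epsilon^2Hb\le\frac{5b}{2k}.$$
The function $\phi(x)=x\log x-x+1$ is nonnegative, and
$$\mathbb E_{\pi_0}[\phi(L_{t+1})\mid\mathcal F_t]=\phi(L_t)+L_t\,\mathrm{KL}\big(\pi^*(\cdot|s_t)\,\|\,\pi_0(\cdot|s_t)\big)\le\phi(L_t)+L_t\chi(s_t).$$
Multiply by $\gamma^{t+1}$, sum up to a stopping time, and apply Fatou's lemma. This gives $\mathbb E_{\pi_0}[\gamma^\tau\phi(L_\tau)]\le5b/(2k)$. For $M>1$ and $x\ge eM$, we have $\phi(x)\ge x\log M$. Therefore
$$\mathbb E_{\pi^*}\gamma^{\tau_{eM}}\le\frac{5b}{2\log M^k}. \tag{9}$$

We claim that $\mathbb E_{\pi^*}\gamma^{\tau_{5M}}\le7b/(M^k-1)$.

- If $M^k\le e$, this follows from (9), from $\tau_{5M}\ge\tau_{eM}$, and from $\log y\ge(y-1)/(e-1)$ on $[1,e]$.
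- If $M^k>e$, put $M'=e^{1+1/k}\le5M$. Then (9) gives $\mathbb E_{\pi^*}\gamma^{\tau_{M'}}\le5b/2$, and (6) gives
$$\mathbb E_{\pi^*}\gamma^{\tau_{5M}}\le\Big(\frac{3e}{10}\Big)^k\frac{e}{M^k}\cdot\frac{5b}2\le\frac{7b}{M^k}.$$

Apply (8) with $5M$ in place of $M$ and take the infimum. Together with the trivial bound $H$, this gives $\eta(\pi^*)-\eta(\pi)\le7H\Psi(J^{TV},b)$. Equation (1) completes the proof. ∎

### A.3 The Funnel Construction

Write $o_y$ for an absorbing state with one action and reward $y$. Fix $M\ge1$, a depth $T$, and numbers $z_t\in[1,\infty]$. Put $\epsilon_t=\epsilon\tanh z_t$ and $\ell=\log M^k$.

The *funnel* is a binary tree whose states are words $(a_0,\dots,a_{t-1})\in\{\pm1\}^t$, starting from the empty word. An action appends a letter, and $\pi_0$ is uniform. Let $L_t=\prod_{j<t}(1+a_j\epsilon_j)$. The first word along a path with $L_t\ge M$ is identified with an exit state $s_{\rm out}$. Any other word of length $T$ is identified with $o_{1/2}$. If $M<1+\epsilon$, we use the empty funnel instead, whose root is $s_{\rm out}$.

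The *tilted policy* plays $\pm1$ with probability $(1\pm\epsilon_t)/2$ at depth $t$. Let $\tau$ be the first arrival time at $s_{\rm out}$ from the root. Let $p_0$ and $p_*$ be the expectations of $\gamma^\tau$ under $\pi_0$ and under the tilted policy.

**Lemma A.3.** *Let $T=\lfloor24H\ell\rfloor$ and suppose $\sum_{t<T}e^{-2z_t}\le H/5$. Then*
$$p_0\le4M^{-q},\qquad p_*\ge M^{-k}/500.$$

*Proof.* For the empty funnel, $p_0=p_*=1$ and $M^q\le4$. So assume $M\ge1+\epsilon$. Then (5) gives $p_0\le M^{-q}$.

Let $\nu$ be the law of independent letters with $\nu(a_t=\pm1)=(1\pm\epsilon_t)^q/(2m_{\epsilon_t}(q))$. Let $\sigma=\inf\{t:L_t\ge M\}$ on the infinite tree, and put $\beta_t=\gamma m_{\epsilon_t}(q)\le1$. Comparing the probabilities of each word gives
$$p_*=\mathbb E_\nu\Big[L_\sigma^{-k}\prod_{t<\sigma}\beta_t\,;\ \sigma\le T\Big]. \tag{10}$$
We bound the three ingredients of (10).

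*Overshoot.* By Lemma A.1, $L_\sigma^{-k}\ge((1+\epsilon)M)^{-k}\ge M^{-k}/4$.

*The product.* Since $m_{\epsilon_t}(q)\ge1$, Lemma A.1 and (3) give
$$-\log\beta_t\le m_\epsilon(q)-m_{\epsilon_t}(q)\le qk\epsilon^2(1-\tanh^2z_t)\le\frac{20}He^{-2z_t}.$$
Hence $\prod_{t<T}\beta_t\ge e^{-4}$.

*The hitting time.* The same two facts give $m_{\epsilon_t}(q)-1\ge\frac25\tanh^2(1)/H\ge1/(5H)$, so $\log m_{\epsilon_t}(q)\ge1/(6H)$. The function $p\mapsto\log m_{\epsilon_t}(p)$ is convex and vanishes at $p=1$. Its derivative at $q$ therefore satisfies
$$\mathbb E_\nu\log(1+a_t\epsilon_t)\ge\frac{\log m_{\epsilon_t}(q)}{k}\ge\frac1{6kH}.$$
Up to time $\sigma$, we have $\log L_t\le2\log M$. Optional stopping gives $\mathbb E_\nu\sigma\le12H\ell$, and Markov's inequality gives $\nu(\sigma\le T)\ge1/2$.

Thus $p_*\ge M^{-k}/(8e^4)\ge M^{-k}/500$. ∎

**Rewards that make the tilted policy the BRRL solution.** Suppose $z_t\le1/(4\lambda)$, and give action $\pm1$ at depth $t$ the reward $\frac12\pm2\lambda z_t\in[0,1]$. Attach at $s_{\rm out}$ any instance with $V_{\pi_0}(s_{\rm out})=H/2$. Backward induction gives $V_{\pi_0}=H/2$ throughout the tree. By symmetry, $\tilde A=\pm2\lambda z_t$. Hence $\pi^*$ is the tilted policy on the tree, and $B_1\le2\lambda z_t$ at depth $t$. We call this the *rewarded funnel*.

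### A.4 Proof of Theorem 4.2

Write $\Psi=\Psi(J,b)$ and choose $M>1$ with $MJ=b/(M^k-1)$. Then
$$\Psi\le2MJ=\frac{2b}{M^k-1},\qquad \Psi\le\min\Big\{1,\frac2{M^k-1}\Big\}\le3M^{-k}. \tag{11}$$
In particular $M^k\le1+2/\Psi\le\Lambda$, so $\ell\le e^{1/(4\lambda)}$.

**The funnel.** Use the rewarded funnel with $z_t=\min\{1+t/H,\ 1/(4\lambda)\}$ and $T=\lfloor24H\ell\rfloor$. Since $\sum_te^{-2t/H}\le1+H/2\le H$ and $\lambda\le1/25$,
$$\sum_{t<T}e^{-2z_t}\le H\big(e^{-2}+24e^{-1/(4\lambda)}\big)\le H/5.$$
So Lemma A.3 applies. Started from its root, the tree contributes to $B$ at most
$$2\lambda\sum_{t<T}\gamma^t(1+t/H)\le2\lambda H\min\{2,24\ell\}\le2\lambda H\cdot26\,(1-M^{-k}). \tag{12}$$
The first inequality holds because each summand is at most one and the infinite sum is at most $2H$. The second follows from the concavity and monotonicity of $1-e^{-\ell}$, after checking $\ell=1/12$.

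**The trap.** At $s_{\rm out}$ there are two actions, both with reward $\frac12$. One leads to $o_{1/2}$ and has $\pi_0$-probability $1-\delta$. The other leads to a state $s_{\rm risk}$. At $s_{\rm risk}$, the policy $\pi_0$ is uniform between an action with reward $1$ leading to $o_1$ and an action with reward $0$ leading to $o_0$. Both states have value $H/2$ under $\pi_0$. Both advantages at $s_{\rm out}$ are zero, so $\pi^*=\pi_0$ there.

Let $\pi$ move from $s_{\rm out}$ to $s_{\rm risk}$ and then to $o_0$, and let it equal $\pi^*$ at all other states. Then $V_\pi(s_{\rm out})=\frac12$, while $V_{\pi^*}(s_{\rm out})\ge H/2$. The difference is at least $H/4$. Started from $s_{\rm out}$, the trap contributes at most $2(1-\delta)+2\delta=2$ to $J^{TV}$, and at most $\delta H$ to each of $J^{ATV}$ and $B$.

**The initial distribution.** Start at the root with probability $w=\Psi M^k/60$. By (11), $w\le1/20$. Otherwise start at a separate state with two self-loops, rewards $\frac12\pm\theta$, and uniform $\pi_0$.

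By (11) and (12), the tree contributes at most $\frac{52}{60}\cdot2\lambda Hb$ to the sum defining $B$. This is strictly less than the prescribed value of $B$, and it stays so after adding the trap if $\delta$ is small. The separate state contributes $(1-w)H\theta\tanh(\theta/2\lambda)$, which covers $[0,H/3]$ as $\theta$ ranges over $[0,\frac12]$. Choose $\theta$ so that the total is exactly $B$.

Taking $\delta\le J'/H$ gives $J^{ATV}\le J'$. Finally, Lemma A.3 and (11) give
$$J^{TV}\le2wp_0\le\frac{8\Psi}{60M}\le J,\qquad \eta(\pi^*)-\eta(\pi)\ge\frac{wp_*H}{4}\ge\frac{H\Psi}{120000}.\qquad∎$$

### A.5 Proofs of Corollaries 4.3 and 4.4

Note that $b=g/u$. For Corollary 4.3(a), take $M^k=1+28/u$ in (4). Both terms are at most $g/28$, so $7H\Psi\le\epsilon B/2$.

For part (b), let $C=2/c$, with $c=1/120000$ from Theorem 4.2, and put $J=Cg(Cu)^{1/k}$. If $M^k\le1/(Cu)$, then $b/(M^k-1)\ge Cg$. Otherwise $MJ\ge Cg$. Since $Cg\le1$, we obtain $\Psi(J,b)\ge Cg\ge4/\Lambda$. Theorem 4.2 now gives $\eta(\pi^*)-\eta(\pi)\ge2Hg=2\epsilon B$.

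For the first claim of Corollary 4.4, take $M^k=1+7/(\epsilon\lambda)$ in Theorem 4.1 and use $b\le B/(2\lambda H)$. For the converse, apply Corollary 4.3(b) with $B=2\lambda H$, so that $g=u=2\epsilon\lambda$. Letting $J^{ATV}\to0$ gives $K\cdot Cg(Cu)^{1/k}\ge Hg$. ∎

### A.6 Proof of Theorem 4.5

We first build a component in which a ratio-bounded policy changes the value by order $\Delta$. Let $N=\lfloor\min\{1/\epsilon,\sqrt H\}\rfloor$, so that $\Delta/2\le\epsilon NH\le\Delta$.

The *walk with sign* $\xi\in\{\pm1\}$ has states $i\in\{-N,\dots,N\}$, starts at $0$, and has absorbing endpoints. At interior states the two actions move to $i\pm1$, and $\pi_0$ is uniform. The reward at $i$ is $\frac12+\xi i/(2N)$. Under $\pi_0$ the position is a martingale. Hence $V_{\pi_0}(i)=H(\frac12+\xi i/(2N))$, and at interior states
$$A_{\pi_0}(i,\pm)=\tilde A(i,\pm)=\pm\xi\,\frac{\gamma H}{2N}.$$

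**Lemma A.4.** *Let $0\le\epsilon'\le\epsilon$. Playing the better action with probability $(1+\epsilon')/2$ at every interior state raises the value at $0$ by at least $(\epsilon'/\epsilon)\Delta/32$. Playing the worse action with that probability lowers the value by the same amount.*

*Proof.* Let $\zeta$ be the absorption time and $U=\mathbb E\sum_{t<\zeta}\gamma^t$. By (7), the value changes by $\epsilon'\gamma HU/(2N)$. The conditional mean increment of $i_t^2$ is at most $1+2\epsilon N\le3$. Stopping $\gamma^ti_t^2$ at $\zeta$ therefore gives $N^2\,\mathbb E\gamma^\zeta\le3U$. Since $\mathbb E\gamma^\zeta=1-U/H$ and $N^2\le H$, we obtain $U\ge N^2/4$. The change is thus at least $\epsilon'NH/16$. ∎

**Upper bound.** Apply (7) to $\eta(\pi)-\eta(\pi_0)$, with $\tau_M$ defined by the likelihood ratio of $\pi$. Here
$$f(s)=\sum_a\pi(a|s)A_{\pi_0}(s,a)\ge\epsilon B_1(s)-D^{ATV}(s)\ge-D^{ATV}(s).$$
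Changing measure as in (8) and using Lemma A.2 gives $\eta(\pi_0)-\eta(\pi)\le MJ+\Delta M^{-k}$. Take $M=(\Delta/J)^{1/q}$.

**Lower bound.** Use the same $M$ and the funnel of Lemma A.3, with $z_t=\infty$ and all rewards equal to $\frac12$. Let $s_{\rm out}$ be the center of a walk. Start at the root with probability $\frac14$, and otherwise at $o_{1/2}$. Let $\pi$ be the tilted policy in the tree, and let it favor the worse action in the walk with $\epsilon'=\epsilon$.

All advantages in the tree vanish, so the tree contributes nothing to $J^{ATV}$. In the walk, $D^{ATV}\le\epsilon H/N$, and $\pi_0$ spends $N^2$ steps in the interior on average. Hence $J^{ATV}\le\frac14p_0\,\epsilon NH\le M^{-q}\Delta=J$. By Lemmas A.3 and A.4,
$$\eta(\pi_0)-\eta(\pi)\ge\frac{p_*}{4}\cdot\frac{\Delta}{32}\ge\frac{\Delta\,(J/\Delta)^{k/q}}{64000}.\qquad∎$$

### A.7 Proof of Theorem 4.6

**Part (a).** For $\pi\in\Pi$, let $E$ be the set of pairs $(s,a)$ with $\pi(a|s)\ne\pi^*(a|s)$. Put $\tau=1+\inf\{t:(s_t,a_t)\in E\}$ and $p(\pi)=\mathbb E_{\pi_0}\gamma^\tau$.

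Apply (7) to both $\eta(\pi)-\eta(\pi_0)$ and $\eta(\pi^*)-\eta(\pi_0)$. On $\{t<\tau\}$, histories up to $s_t$ have the same probability under $\pi$ and $\pi^*$. The two functions $f$ differ at $s$ by at most
$$2\epsilon H\sum_{a:(s,a)\in E}\pi_0(a|s)\le4\epsilon H\sum_{a:(s,a)\in E}\pi^*(a|s).$$
So the two sums in (7) differ in expectation by at most $4\epsilon H\,\mathbb E_{\pi^*}\gamma^{\tau-1}\le8\Delta\,\mathbb E_{\pi^*}\gamma^\tau$. Bounding this and the two terminal terms by Lemma A.2 gives
$$|\eta(\pi^*)-\eta(\pi)|\le10\,\Delta\,p(\pi)^{k/q}.$$

The policy $\pi^*$ has zero empirical loss. Since $\alpha_1>0$, the output $\hat\pi$ agrees with $\pi^*$ on every observed pair. An episode meets the set $E$ of a fixed $\pi$ with probability at least $p(\pi)$. A union bound gives $\mathbb P(p(\hat\pi)>y)\le2^ve^{-ny}$, and so
$$\mathbb E\,p(\hat\pi)\le(v\log2+1)/n\le2v/n.$$
Jensen's inequality finishes the proof.

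**Part (b).** Put $M^q=2^{22}n/v$ and $z=\frac12\log(1000M^k)$. Since $M^k\le2^{22}/R$, we have $1\le z\le16\log(2/R)$. Assume $\lambda\log(2/R)\le2^{-15}$, so that $4\lambda z\le1/512$.

Start at the root of the rewarded funnel with $z_t=z$ and $T=\lfloor24H\ell\rfloor$. Lemma A.3 applies because $24\ell e^{-\ell}/1000\le1/5$. At $s_{\rm out}$, a single action with reward $\frac12$ leads to the center of one of $v$ walks, chosen uniformly. Draw their signs $\xi_1,\dots,\xi_v$ independently and uniformly. Let $\Pi$ consist of the $2^v$ resulting BRRL solutions. Nothing given to the learner in advance depends on the signs.

Let $G(\pi)$ be the expected discounted sum of $r-\frac12$ collected in the tree, and let $\tau$ be the arrival time at $s_{\rm out}$. Then
$$\eta(\pi)=\tfrac H2+G(\pi)+\mathbb E_\pi[\gamma^\tau]\,\big(V_\pi(s_{\rm out})-\tfrac H2\big). \tag{13}$$

*The tree.* Put $S=\sum_{t<T}\gamma^t$. Every ratio-bounded policy has $G\le2\lambda z\epsilon S$, while $G(\pi^*)\ge2\lambda z\epsilon\,(S-Hp_*)\tanh z$. Since $1-\tanh z\le2e^{-2z}\le p_*$ and $\epsilon H\le\Delta$,
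$$G(\hat\pi)-G(\pi^*)\le4\lambda z\,\epsilon Hp_*\le p_*\Delta/512.$$

*The walks under $\pi^*$.* The solution favors the better action with $\epsilon'=\epsilon\tanh(\gamma H/(4N\lambda))\ge\epsilon/2$. By Lemma A.4, the last term of (13) is at least $p_*\gamma\Delta/64\ge p_*\Delta/128$.

*The walks under $\hat\pi$.* Let $F$ be the fraction of walks visited in the data. Then $\mathbb EF\le np_0/v\le2^{-20}$.

Every center has $\pi_0$-value $H/2$, so observations outside a walk do not depend on its sign. Given the data and the learner's randomness, the sign of an unvisited walk is therefore uniform. Flipping that sign replaces $r$ by $1-r$ in the walk, so the value of $\hat\pi$ at its center has conditional mean $H/2$. At the center of a visited walk, the value is at most $H/2+\Delta$ by Lemma A.2.

By (5) and Lemma A.3, $\mathbb E_{\hat\pi}\gamma^\tau\le p_0^{k/q}\le4M^{-k}\le2000p_*$. The last term of (13) thus has expectation at most $2000p_*\Delta\,\mathbb EF\le p_*\Delta/512$.

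Combining the three estimates and averaging over the signs,
$$\mathbb E[\eta(\pi^*)-\eta(\hat\pi)]\ge\frac{p_*\Delta}{256}\ge c\,\Delta R.$$
Some fixed choice of signs attains at least this average. ∎

### A.8 Details of the Numerical Example

Take $\gamma=0.99$, $\epsilon=0.3$ and $\lambda=10^{-3}$. Use the rewarded funnel with $z_t=2$ and $M=10^{12}$, followed by the trap.

Put $\epsilon'=0.3\tanh2>0.289$, and let $q'>1$ solve $\gamma m_{\epsilon'}(q')=1$. The binomial series gives $m_x(p)\ge1+\frac12p(p-1)x^2$ for $1<p<2$, so $q'<1.21$. Identity (10) also holds with $q'$ in place of $q$. In that case every $\beta_t$ equals one, and $\log L_t$ has positive drift under $\nu$. Consequently
$$\lim_{T\to\infty}p_*\ge(1.3M)^{-0.21}>0.0028.$$

Choose a finite $T$ and a probability $w$ with $wp_*=0.0028$. Start at the root with probability $w$, and otherwise at $o_{1/2}$. Since $L_\tau\ge M$, we have $p_0\le p_*/M$. The trap policy of Appendix A.4 therefore has $J^{TV}\le5.6\cdot10^{-15}$. For small $\delta$, it also has $J^{ATV}<10^{-14}$.

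Relative to $\pi_0$, this policy gains at most $4\lambda\epsilon H=0.12$ in the tree and loses $0.0028\cdot49.5=0.1386$ in the trap. The root alone contributes more than $10^{-6}$ to each loss of $\pi_0$, so the BPO loss prefers $\pi$ to $\pi_0$.
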